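# The Exact Detection Threshold for Testing Invariance under Arbitrary Group Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample tests of invariance against worst-case alternatives are available when the group is compact and preserves the chosen discrepancy. We determine what is possible when both assumptions are removed. For every continuous group action on a compact metric space and every weakly continuous discrepancy, we give an exact formula for a *detection threshold*. Below it, no test has worst-case power exceeding its size, at any sample size. Above it, a test that pools each observation along its orbit and draws a few Haar-random elements of an auxiliary compact group has exponentially small errors. The threshold is the largest distortion of an invariant law obtained by moving each observation with its own transformation, chosen nearly trivial in any prescribed finite-dimensional orthogonal representation. The main step is a coupling theorem showing that a single group element can imitate all these separate moves. As a consequence, we characterize the symmetries that are testable at every separation.

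## 1. Introduction

Many symmetries used in science and machine learning are non-compact. Examples include translation in time, rescaling, Lorentz boosts, and relabeling of an unbounded population. A practitioner who builds such a symmetry into a model would like to check it against data. The check is informative only if a substantial violation would probably be noticed, so it requires control of the Type II error.

For compact groups, randomization tests control the Type I error exactly (Lehmann & Romano, 2005; Chiu & Bloem-Reddy, 2023; Koning & Hemerik, 2024). Soleymani et al. (2025, 2026) added finite-sample Type II guarantees against worst-case alternatives. They showed that, for an invariant pseudometric, a Haar-random transformation reveals half of the largest asymmetry with probability at least one half. They left non-compact groups, and the choice of alternatives for them, as an open direction. We study their testing problem with no restriction on the group.

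**Input.** An i.i.d. sample of size $n$ from an unknown law $\mu$ on $\mathcal X$, an action of a group $G$ on $\mathcal X$, a discrepancy $D$, and a separation $\epsilon>0$.
**Output.** A decision between

$$
\mathrm H_0:\ g\mu=\mu\ \text{ for all } g\in G,
\qquad
\mathrm H_1:\ \Delta(\mu):=\sup_{g\in G}D(\mu,g\mu)\ge\epsilon. \tag{1}
$$

Two tools are lost in this generality. The first is the Haar probability measure, from which witnesses are drawn. The second is invariance of $D$. On a compact space, a continuous invariant metric between laws exists only if the transformations lie in a compact group. Without invariance, an accurate estimate of $\mu$ need not give an accurate estimate of $g\mu$, and maximizing over $g$ can turn sampling noise into a large apparent asymmetry.

We compute the limiting size of this effect and show that it constrains every test. Call $U\subseteq G$ a *Bohr set* if it consists of the elements within a given distance of the identity in some finite-dimensional orthogonal representation.

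**Theorem 1.1** (Informal version of Theorem 3.1)**.** *Let*

$$
\epsilon^\star=\inf_{U\ \mathrm{Bohr}}\ \sup\Big\{D\big(\mathrm{Law}(X),\mathrm{Law}(SX)\big):\ \mathrm{Law}(X)\text{ is invariant},\ S\in U\Big\},
$$

*where the random transformation $S$ may depend on $X$. If $\epsilon<\epsilon^\star$, no test for (1) has worst-case power larger than its size, for any $n$. If $\epsilon>\epsilon^\star$, both errors can be made exponentially small in $n$.*

The formula involves a single observation. It applies to every continuous action on a compact metric space and every weakly continuous $D$. This includes Wasserstein distances, energy distance, Hölder integral probability metrics (IPMs), and maximum mean discrepancy with any continuous kernel.

**General recipe.** Choose a Bohr set for which the supremum above is less than $\epsilon$, and let $\rho$ be its representation. Max-pool finitely many test functions over this set, separately for each observation. The compact group $K=\overline{\rho(G)}$ acts on the pooled features. Reject if a pooled mean is too large, or if one of $\lceil\log_2(2/\delta)\rceil$ Haar-random elements of $K$ noticeably changes the feature means.

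Thus, after pooling, the random-witness method of Soleymani et al. (2026) reaches the same threshold as the best possible test. The formula also decides which symmetries are testable at all separations. The Lorentz group is testable only when it fixes every point that an invariant law can produce. Stationarity and exchangeability of infinite binary sequences have the largest possible threshold. Sturmian quasicrystals have threshold zero, although they admit no compatible invariant metric.

Our results concern the location of the threshold. We make no claim at $\epsilon=\epsilon^\star$, and we do not claim that the sample size or running time above the threshold is optimal.

## 2. Background

Let $(\mathcal X,d)$ be a compact metric space, and let $G$ be a topological group acting jointly continuously on it. Any group of homeomorphisms qualifies when given the discrete topology. The set $\mathcal P$ of Borel probability measures is compact in the weak topology, which is metrized by the Wasserstein distance $W_1$. We write $\mu(f)=\int f\,d\mu$, and $\widehat\mu_n$ for the empirical measure of $n$ samples. The set $\mathcal I$ of invariant laws is assumed nonempty. A *discrepancy* is any continuous function $D:\mathcal P^2\to[0,\infty)$. A *test* is a measurable function $\varphi:\mathcal X^n\to[0,1]$ giving the probability of rejection.

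**Bohr sets.** For a continuous homomorphism $\rho:G\to O(k)$ and $r>0$, put

$$
U(\rho,r)=\{g\in G:\ \|\rho(g)-I\|<r\},
$$

with the operator norm. The trivial representation gives $U=G$. We use four standard facts.

- **(B1)** $U(\rho,r/2)\,U(\rho,r/2)\subseteq U(\rho,r)$.
- **(B2)** A finite intersection of Bohr sets contains a Bohr set, by taking direct sums.
- **(B3)** Finitely many translates $Ug$ cover $G$, since $O(k)$ is totally bounded.
- **(B4)** Under a continuous homomorphism from $G$ to a compact group, the preimage of any identity neighborhood contains a Bohr set. This follows from the Peter–Weyl theorem.

**Perturbations.** A pair $(\nu,\nu')$ is a *$U$-perturbation* if $\nu\in\mathcal I$ and $\nu'$ is the law of $SX$, where $X\sim\nu$ and $S$ takes finitely many values in $U$. The dependence between $S$ and $X$ is arbitrary. Let $\mathcal R_U$ be the closure of the set of such pairs. It is compact, and it is convex because joint laws of $(X,S)$ can be mixed. Define

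$$
\mathcal R=\bigcap_{U\ \mathrm{Bohr}}\mathcal R_U,
\qquad
\epsilon^\star=\inf_{U\ \mathrm{Bohr}}\max_{\mathcal R_U}D=\max_{\mathcal R}D. \tag{2}
$$

The last equality holds because, by (B2), the compact sets $\mathcal R_U\cap\{D\ge\epsilon^\star\}$ have the finite intersection property.

For continuous $f$, let $f^U(x)=\sup_{g\in U}f(gx)$. For every $\nu\in\mathcal I$,

$$
\nu(f^U)=\sup\{\nu'(f):\ (\nu,\nu')\text{ is a }U\text{-perturbation}\}. \tag{3}
$$

Indeed, $f(SX)\le f^U(X)$. Conversely, separability of $C(\mathcal X)$ shows that $f^U$ is a supremum along a sequence in $U$. Let $S$ maximize $f(SX)$ over an initial segment of that sequence, and apply monotone convergence.

**Random witnesses.** We use Theorem 3.5 of Soleymani et al. (2026) in the following form. If $K$ is a compact group and $\ell:K\to[0,\infty)$ is continuous and subadditive, then a Haar-random $b$ satisfies

$$
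\mathbb P\big(\ell(b)\ge\tfrac12\max_K\ell\big)\ge\tfrac12. \tag{4}
$$

Their argument is that $\ell(b^\star)\le\ell(b)+\ell(b^{-1}b^\star)$ for a maximizer $b^\star$, and the two terms on the right have the same law.

## 3. Main Results

**Theorem 3.1** (Exact detection threshold)**.** *Let $\epsilon^\star$ be given by (2).*

*(a) If $\epsilon<\epsilon^\star$, then for every $n$ and every test $\varphi$,*

$$
\inf_{\mu:\ \Delta(\mu)\ge\epsilon}\mu^{\otimes n}(\varphi)\ \le\ \sup_{\nu\in\mathcal I}\nu^{\otimes n}(\varphi).
$$

*(b) If $\epsilon>\epsilon^\star$, there is a constant $C$, depending on the action, $D$ and $\epsilon$, with the following property. For every $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$, the test of Section 3.2 has Type I and Type II errors at most $\delta$, uniformly over both hypotheses. It uses $\lceil\log_2(2/\delta)\rceil$ Haar draws from a compact matrix group.*

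*(c) The threshold is the limiting worst-case bias of the plug-in statistic:*

$$
\lim_{n\to\infty}\ \sup_{\nu\in\mathcal I}\ \mathbb E\,\sup_{g\in G}D(\widehat\nu_n,g\widehat\nu_n)=\epsilon^\star.
$$

No triangle inequality, convexity, or invariance is assumed of $D$. One set $\mathcal R$, depending only on the action, determines the threshold for all discrepancies.

*Remark* 3.2. The proof applies unchanged when $\mathcal I$, both in the null hypothesis and in (2), is replaced by any nonempty convex set of invariant laws. This covers simple nulls. It also covers locally compact groups acting on $\mathbb R^k$, with discrepancies continuous on the one-point compactification: take $\mathcal I$ to be the invariant laws with no mass at infinity. For a lower semicontinuous $D$, such as total variation, the proof of (a) remains valid for all $\epsilon<\sup_{\mathcal R}D$.

### 3.1. Synchronizing Independent Transformations

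In (2), each observation receives its own transformation. In (1), all observations receive the same one. The following theorem connects the two.

**Theorem 3.3** (Synchronization)**.** *Let $(\nu_*,\nu_*')\in\mathcal R$, $\eta\in(0,1)$ and $N\ge1$. There are $\nu\in\mathcal I$ and $\nu'\in\mathcal P$ with $W_1(\nu,\nu_*)\le\eta$ and $W_1(\nu',\nu'_*)\le\eta$, and a coupling of*

$$
(X_1,\dots,X_N)\sim\nu^{\otimes N}\quad\text{and}\quad(X_1',\dots,X_N')\sim(\nu')^{\otimes N},
$$

*such that*

$$
\mathbb P\Big(\exists g\in G:\ \max_{i\le N}d(gX_i,X_i')<\eta\Big)\ge1-\eta.
$$

The proof is in Sections B.1 and B.2. We adjust the observations one at a time, drawing each adjustment from a much smaller Bohr set than the previous one. Invariance ensures that the observations not yet adjusted keep their laws. A later adjustment can move an earlier observation far away, since Bohr sets need not act by small motions. However, with high probability it leaves that observation inside an almost periodic *hull* of its target. A spectral argument then shows that almost every tuple that reaches the product of the hulls can also reach the product of the targets.

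*Proof of Theorem 3.1(a).* Choose $(\nu_*,\nu_*')\in\mathcal R$ with $D(\nu_*,\nu_*')>\epsilon$. There is $s>0$ such that $D(\mu,\mu')>\epsilon$ whenever $W_1(\mu,\nu_*)\le3s$ and $W_1(\mu',\nu_*')\le3s$.

Let $w_N=\sup_\mu\mathbb E W_1(\widehat\mu_N,\mu)$. A partition of $\mathcal X$ into $q$ cells of diameter at most $u$ gives $w_N\le2u+\operatorname{diam}(\mathcal X)\sqrt{q/N}$, so $w_N\to0$.

Apply Theorem 3.3 with $\eta=1/N\le s$. By Markov's inequality, the following events hold together with probability at least $1-1/N-2w_N/s$:

- Both empirical measures are within $s$ of their population laws.
- Some $g$ satisfies $W_1(g\widehat\nu_N,\widehat\nu_N')\le s$.

In that case $W_1(\widehat\nu_N,\nu_*)\le2s$ and $W_1(g\widehat\nu_N,\nu_*')\le3s$. Hence, for invariant laws $\nu$ depending on $N$,

$$
\mathbb P\big(\Delta(\widehat\nu_N)>\epsilon\big)\longrightarrow1. \tag{5}
$$

The event is measurable because $\Delta$ is lower semicontinuous.

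Now regard $\widehat\nu_N$ as a random alternative. Sampling from it $n$ times amounts to choosing $n$ indices in $\{1,\dots,N\}$. They are distinct except with probability at most $n^2/(2N)$. Given distinct indices, the resulting sample has law $\nu^{\otimes n}$. Therefore

$$
\mathbb P\big(\Delta(\widehat\nu_N)>\epsilon\big)\inf_{\Delta(\mu)\ge\epsilon}\mu^{\otimes n}(\varphi)
\le\mathbb E\,\widehat\nu_N^{\otimes n}(\varphi)
\le\sup_{\nu\in\mathcal I}\nu^{\otimes n}(\varphi)+\frac{n^2}{2N}.
$$

Let $N\to\infty$. □

The hard alternatives need not be atomic. Replace each atom $\delta_{X_i}$ by $\nu$ conditioned on the cell of $X_i$ in a finite partition. The resulting law has a bounded density with respect to $\nu$, and distinct indices still produce $\nu^{\otimes n}$. Lower semicontinuity of $\Delta$ and Fatou's lemma preserve (5) when the partitions are fine enough.

### 3.2. A Randomized Test That Reaches the Threshold

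Let $\epsilon>\epsilon^\star$, and choose $U=U(\rho,r)$, with $\rho:G\to O(k)$, such that $\beta:=\max_{\mathcal R_U}D<\epsilon$. We may assume that the compact set $\{D\ge\epsilon\}$ is nonempty, since otherwise there are no alternatives.

**Test functions.** By the Hahn–Banach theorem, each point of $\{D\ge\epsilon\}$ is strictly separated from $\mathcal R_U$ by a weakly continuous affine functional. By compactness, finitely many functionals suffice. We obtain $\eta>0$ and continuous functions $f_j,h_j:\mathcal X\to[-B,B]$, $j\le J$, such that

$$
\Lambda(\mu,\mu'):=\max_{j\le J}\{\mu'(f_j)-\mu(h_j)\}
\quad\text{satisfies}\quad
\begin{cases}\Lambda\le0&\text{on }\mathcal R_U,\\ \Lambda\ge3\eta&\text{on }\{D\ge\epsilon\}.\end{cases} \tag{6}
$$

For an IPM over a symmetric equicontinuous class bounded by $1$, the choice is explicit. Take $\eta=(\epsilon-\beta)/5$, let $(f_j)$ be an $\eta$-net of the class in the uniform norm, and set $h_j=f_j+\beta$ and $B=3$.

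**Pooled features.** Put $K=\overline{\rho(G)}$ and $L=2B/r$. For $a\in K$, define the Lipschitz envelope

$$
\Phi_j(x,a)=\sup_{g\in G}\big\{f_j(gx)-L\|\rho(g)-a\|\big\}.
$$

It is lower semicontinuous in $x$ and $L$-Lipschitz in $a$. It takes values in $[-B,B]$, because $\rho(G)$ is dense in $K$. Moreover,

$$
\Phi_j(gx,a)=\Phi_j(x,a\rho(g)),\qquad
f_j(gx)\le\Phi_j(x,\rho(g)),\qquad
\Phi_j(x,I)\le f_j^U(x). \tag{7}
$$

The first identity is a change of variable in the supremum, and the first inequality is immediate. For the last inequality, an element outside $U$ contributes at most $B-Lr=-B$.

For $\mu\in\mathcal P$, let $p_\mu(j,a)=\int\Phi_j(x,a)\,d\mu(x)$, and define

$$
t_\mu=\max_j\{p_\mu(j,I)-\mu(h_j)\},
\qquad
\ell_\mu(b)=\max_j\max_{a\in K}|p_\mu(j,ab)-p_\mu(j,a)|.
$$

The function $\ell_\mu$ measures the displacement of the feature distribution in a $K$-invariant IPM. It is continuous and subadditive.

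**The test.** Draw $b_1,\dots,b_m$ from the Haar measure of $K$, independently of each other and of the sample. Reject when

$$
t_{\widehat\mu_n}>\eta\qquad\text{or}\qquad\max_{i\le m}\ell_{\widehat\mu_n}(b_i)>\eta/4.
$$

**Proposition 3.4** (Finite-sample guarantee)**.** *Both errors are at most $\delta$ if $m=\lceil\log_2(2/\delta)\rceil$ and*

$$
n\ge\frac{2048B^2}{\eta^2}\left[k^2\log\Big(1+\frac{256B}{r\eta}\Big)+\log\frac{8J}{\delta}\right].
$$

*Proof.* A volume bound gives an $\eta/(64L)$-net of $K$ with $Q\le(1+256B/(r\eta))^{k^2}$ points. Apply Hoeffding's inequality, with tolerance $\eta/32$, to every $h_j$ and every $\Phi_j(\cdot,a)$ with $a$ in the net. The probability that any of these estimates fails is at most

$$
4JQ\exp\!\big(-n\eta^2/(2048B^2)\big)\le\delta/2.
$$

On the complementary event $E$, the Lipschitz property gives $|p_{\widehat\mu_n}-p_\mu|\le\eta/16$ everywhere. Thus $t_{\widehat\mu_n}$ and all values of $\ell_{\widehat\mu_n}$ are within $\eta/8$ of their population values.

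Suppose $\mu\in\mathcal I$. By (7), $p_\mu(j,\cdot)$ is constant on $\rho(G)$, and hence on $K$. So $\ell_\mu=0$. By (7), (3) and (6),

$$
t_\mu\le\max_j\{\mu(f_j^U)-\mu(h_j)\}\le0.
$$

The test therefore accepts on $E$.

Suppose $\Delta(\mu)\ge\epsilon$. Some $\mu'$ in the closure of the orbit of $\mu$ satisfies $D(\mu,\mu')\ge\epsilon$. Continuity of $\Lambda$, together with (6) and (7), gives

$$
3\eta\le\sup_g\Lambda(\mu,g\mu)
\le\max_j\max_{b\in K}\{p_\mu(j,b)-\mu(h_j)\}
\le t_\mu+\max_K\ell_\mu.
$$

If $t_\mu\ge2\eta$, the first rule rejects on $E$. Otherwise $\max_K\ell_\mu\ge\eta$. By (4), some $b_i$ then has $\ell_\mu(b_i)\ge\eta/2$, except with probability at most $2^{-m}\le\delta/2$. On $E$, its empirical value is at least $3\eta/8$, so the second rule rejects. □

*Proof of Theorem 3.1(b) and (c).* Part (b) follows from Proposition 3.4. For (c), relation (5) shows that the lower limit is at least $\epsilon^\star$.

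For the upper limit, fix $\epsilon>\epsilon^\star$ and $\nu\in\mathcal I$. On $E$, every $g$ satisfies

$$
\Lambda(\widehat\nu_n,g\widehat\nu_n)\le\max_j\{p_{\widehat\nu_n}(j,\rho(g))-\widehat\nu_n(h_j)\}\le t_\nu+\eta/8<3\eta.
$$

Hence $\Delta(\widehat\nu_n)\le\epsilon$ on $E$, by (6). This bound is automatic if $\{D\ge\epsilon\}$ is empty. Since $D$ is bounded and $\mathbb P(E)\to1$ uniformly in $\nu$, the upper limit is at most $\epsilon$. □

### 3.3. Characterizing Testable Symmetries

From now on, $\mathcal I$ is the set of all invariant laws, and $D$ vanishes exactly on the diagonal. Call the action *testable* if (1) admits uniformly consistent tests for every $\epsilon>0$. By Theorem 3.1, this holds exactly when $\mathcal R$ is contained in the diagonal. In particular, testability does not depend on $D$.

**Theorem 3.5** (Characterization of testability)**.** *The action is testable if and only if*

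$$
\inf_{U\ \mathrm{Bohr}}\ \sup_{\nu\in\mathcal I}\ \int\sup_{g\in U}d(x,gx)\,d\nu(x)=0. \tag{8}
$$

Thus a testable group must act on typical null data approximately through a compact matrix group, and the same matrix group must serve all invariant laws. In several broad classes, this condition can be made fully explicit.

**Corollary 3.6** (Three classifications)**.**

*(a) Suppose $G$ has no nontrivial continuous finite-dimensional orthogonal representation. The action is testable if and only if every invariant law is supported on the fixed points of $G$.*

*(b) Suppose $\mathcal X$ is a compact abelian group and $G$ acts by affine maps. The action is testable if and only if these maps have compact closure in the homeomorphism group of $\mathcal X$.*

*(c) Suppose every orbit is dense. The action is testable if and only if there are a compact metrizable group $K$, a continuous homomorphism $G\to K$ with dense image, a closed subgroup $H$, and a continuous equivariant surjection $\pi:\mathcal X\to K/H$ for which Haar-almost every fiber is a single point.*

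Part (a) applies to all connected non-compact simple Lie groups, including $SL_2(\mathbb R)$ and the Lorentz group $SO^+(1,3)$. By (b), a group of torus automorphisms is testable exactly when it is finite. The systems in (c) are known as regular almost automorphic systems. They include Sturmian shifts, which are one-to-one over a circle rotation outside a countable set. Both results are proved in Sections B.3 and B.4.

### 3.4. Computing the Threshold

We evaluate (2) for $D=W_1$ in two examples. Table 1 collects these values and the conclusions of Section 3.3.

**Example: stationarity and exchangeability.** Let $\mathcal X=\{0,1\}^{\mathbb Z}$ with $d(x,y)=\sum_iw_i|x_i-y_i|$, where the weights are positive and sum to one. Let $\mathbb Z$ act by shifts, and let $\nu_p$ be the i.i.d. Bernoulli$(p)$ law with $p>0$.

Every Bohr set $U$ is infinite, by (B3). For a fixed finite window, infinitely many of its $U$-translates are pairwise disjoint. Almost surely, one of them contains only ones. Thus $(\nu_p,\delta_{\mathbf 1})\in\mathcal R_U$ for every $U$. Letting $p\to0$ gives $(\delta_{\mathbf 0},\delta_{\mathbf 1})\in\mathcal R$, so $\epsilon^\star=1$, the diameter of $\mathcal X$. The same argument applies to the group of all coordinate permutations, which contains the shifts and preserves $\nu_p$.

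**Example: rotation at an observed speed.** Let $\mathbb T=\mathbb R/\mathbb Z$, give $\mathcal X=\mathbb T\times[0,1]$ the sum metric, and let $\mathbb R$ act by $t(\theta,v)=(\theta+tv,v)$. The asymmetry $\Delta$ can be as large as $1/2$.

Under an invariant law, $\theta$ is conditionally uniform given $v>0$. Perturbations preserve $v$ and fix the points with $v=0$. Every law on $\mathbb T$ is within $W_1$-distance $1/4$ of the uniform law, so $\epsilon^\star\le1/4$.

Conversely, a Bohr set $U$ of $\mathbb R$ involves finitely many frequencies. Choose $v\in(0,1]$ outside their rational span. By Kronecker's theorem, $\{tv:t\in U\}$ is dense in $\mathbb T$. The uniform law on $\mathbb T\times\{v\}$ can therefore be perturbed arbitrarily close to a point mass. Hence $\epsilon^\star=1/4$, although the flow is a rotation on every individual orbit.

| Action | Threshold for $W_1$ |
|---|---|
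| Any continuous action of a compact group | $0$ |
| Sturmian shift | $0$ |
| Rotation at an observed speed | $1/4$ |
| Infinite group of torus automorphisms | Positive |
| Lorentz group or $SL_2(\mathbb R)$ | Positive, unless all invariant laws lie on fixed points |
| Shifts or permutations of binary sequences | $1$, the diameter |

*Table 1.* Detection thresholds. Below the threshold, worst-case power never exceeds size.

## 4. Conclusion

We determined the detection threshold for worst-case invariance testing under arbitrary continuous group actions on compact metric spaces. Above it, pooling reduces the problem to Haar sampling on a compact group. Below it, no sample size gives a nontrivial uniform guarantee. When the threshold is positive, guarantees at small separations therefore require a different formulation, such as a bounded range of transformations or a restricted class of laws.

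Two questions remain open. One is the optimal growth of the sample size as $\epsilon$ decreases to $\epsilon^\star$. The other is when the representation and the pooled features can be computed efficiently.

## References

Barber, R. F. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14(2), 2020.

Chiu, K. and Bloem-Reddy, B. Non-parametric hypothesis tests for distributional group symmetry. arXiv:2307.15834, 2023.

Cholaquidis, A., Cuesta-Albertos, J., Fraiman, R., and Hernández-Banadik, M. Testing invariance under parameterized group actions. arXiv:2604.09317, 2026.

Dembo, A. and Peres, Y. A topological criterion for hypothesis testing. *Annals of Statistics*, 22(1):106–117, 1994.

el Abdalaoui, e. H. and Nerurkar, M. Weakly tame systems, their characterizations and application. arXiv:2001.05947, 2020.

Fuhrmann, G., Glasner, E., Jäger, T., and Oertel, C. Irregular model sets and tame dynamics. *Transactions of the American Mathematical Society*, 374, 2021.

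García-Ramos, F., Jäger, T., and Ye, X. Mean equicontinuity, almost automorphy and regularity. *Israel Journal of Mathematics*, 243, 2021.

Glasner, E. The structure of tame minimal dynamical systems for general groups. *Inventiones Mathematicae*, 211, 2018.

Kerr, D. and Li, H. *Ergodic Theory: Independence and Dichotomies*. Springer, 2016.

Koning, N. W. and Hemerik, J. More efficient exact group invariance testing: using a representative subgroup. *Biometrika*, 111(2):441–458, 2024.

Kraft, C. Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics*, 2, 1955.

Lehmann, E. L. and Romano, J. P. *Testing Statistical Hypotheses*. Third edition, Springer, 2005.

Shah, R. D. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48(3), 2020.

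Simon, P. VC-sets and generic compact domination. *Israel Journal of Mathematics*, 218, 2017.

Soleymani, A., Tahmasebi, B., Jegelka, S., and Jaillet, P. A robust kernel statistical test of invariance: Detecting subtle asymmetries. In *AISTATS*, 2025.

Soleymani, A., Tahmasebi, B., Jaillet, P., and Jegelka, S. A unified framework for statistical testing of invariance. In *ICML Workshop on Hypothesis Testing*, 2026.

Talagrand, M. Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations. *Annales de l'Institut Fourier*, 32(1):39–69, 1982.

Talagrand, M. The Glivenko–Cantelli problem. *Annals of Probability*, 15(3), 1987.

## A. Related Work

The closest statistical work is Soleymani et al. (2025, 2026), from which we take problem (1), inequality (4), and the random-witness rule. Chiu & Bloem-Reddy (2023) compare a law with its average over a compact group. Cholaquidis et al. (2026) treat reflections estimated from the data.

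General criteria for the existence of consistent tests go back to Kraft (1955); see also Dembo & Peres (1994). They are expressed through sets of laws and do not evaluate a threshold in terms of a group action. Theorem 3.1(a) has the same form as the impossibility theorem of Shah & Peters (2020) for conditional independence. Its final resampling step is a standard device in distribution-free inference (Barber, 2020).

**Translates and uniform laws of large numbers.** Talagrand (1987) characterizes Glivenko–Cantelli classes through shattering of random samples. Several works show that a sufficiently small family of translates forces structure:

- Talagrand (1982) connects measurability properties of translates on a compact group with Riemann measurability.
- Simon (2017) proves that a closed subset of a second countable locally compact group has null boundary if its translates have finite VC dimension.
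- Glasner (2018) and Fuhrmann et al. (2021) show that minimal tame actions with an invariant law have the structure in Corollary 3.6(c). García-Ramos et al. (2021) characterize that structure dynamically for a single transformation.
- el Abdalaoui & Nerurkar (2020) relate almost periodic observables of an ergodic transformation to a Glivenko–Cantelli property.

These results are qualitative precedents for the case $\epsilon^\star=0$. Our use of successively smaller adjustments resembles the constructions of Simon (2017) and Fuhrmann et al. (2021). The spectral facts in Section B.1 are classical (see Kerr & Li, 2016), and we include their proofs. To our knowledge, the synchronization coupling, the exact threshold, and the resulting characterization of testable actions are new. They require no minimality, ergodicity, or amenability, and they hold uniformly over the composite null.

## B. Proofs of the Main Results

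### B.1. Almost Periodic Hulls

Fix an invariant law $\nu$. The group acts orthogonally on the real space $L^2(\nu)$ by $\phi\mapsto\phi\circ g^{-1}$. This representation is strongly continuous, since it is so on the dense subspace of continuous functions. Let

$$
\mathcal H_\nu=\Big\{\phi\in L^2(\nu):\ \inf_{U\ \mathrm{Bohr}}\sup_{g\in U}\|\phi\circ g-\phi\|_2=0\Big\}.
$$

By (B2) and orthogonality, $\mathcal H_\nu$ is a closed linear subspace. It contains every finite-dimensional invariant subspace, because the representation on that subspace defines suitable Bohr sets. It also contains the constants and is closed under composition with Lipschitz functions $\mathbb R\to\mathbb R$.

It follows that the Borel sets whose indicators belong to $\mathcal H_\nu$ form a $\sigma$-field $\mathcal K_\nu$. For $\phi\in\mathcal H_\nu$, the indicator of $\{\phi>u\}$ is the $L^2$ limit of $\min\{1,l(\phi-u)_+\}$ as $l\to\infty$. Hence $\mathcal H_\nu=L^2(\mathcal K_\nu)$.

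Let $P_\nu$ be conditional expectation given $\mathcal K_\nu$. The *$\nu$-hull* of a Borel set $A$ is

$$
A^\nu=A\cup\{P_\nu\mathbf 1_A>0\}.
$$

Since $A\cap\{P_\nu\mathbf 1_A=0\}$ is null, we have $A^\nu\in\mathcal K_\nu$. Equivalently,

$$
\inf_{U\ \mathrm{Bohr}}\sup_{g\in U}\nu\big(A^\nu\,\triangle\,g^{-1}A^\nu\big)=0. \tag{9}
$$

**Lemma B.1.** *Let $\nu_1,\dots,\nu_N$ be invariant laws and let $A_1,\dots,A_N$ be open sets. For $\bigotimes_i\nu_i$-almost every $x\in\prod_iA_i^{\nu_i}$, there is $g\in G$ such that $gx_i\in A_i$ for all $i$.*

*Proof.* Let $\Omega$ be the set of tuples for which such a $g$ exists. It is open and invariant under the diagonal action.

Fix $i$, and regard $\mathbf 1_\Omega$ as the kernel of a Hilbert–Schmidt operator

$$
R:L^2\Big(\bigotimes_{j\ne i}\nu_j\Big)\to L^2(\nu_i).
$$

Invariance of $\Omega$ implies that $R$ intertwines the two representations of $G$. Thus the compact self-adjoint operator $RR^*$ commutes with the representation on $L^2(\nu_i)$. Its eigenspaces for positive eigenvalues are finite-dimensional and invariant, so they lie in $\mathcal H_{\nu_i}$. Their closed span contains the range of $R$. Consequently, $P_{\nu_i}R=R$.

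This says that applying $P_{\nu_i}$ in the $i$th variable fixes $\mathbf 1_\Omega$. It holds for every $i$, so $P=\bigotimes_iP_{\nu_i}$ fixes $\mathbf 1_\Omega$. The operator $P$ is conditional expectation given $\bigotimes_i\mathcal K_{\nu_i}$, and therefore preserves order. Since $\Omega\supseteq\prod_iA_i$,

$$
\mathbf 1_\Omega(x)=P\mathbf 1_\Omega(x)\ge\prod_i(P_{\nu_i}\mathbf 1_{A_i})(x_i)
$$

almost everywhere. The right side is positive almost everywhere on the product of the hulls. □

### B.2. Proof of Theorem 3.3

*Proof.* Cover $\mathcal X$ by open sets $A_1,\dots,A_q$ of diameter less than $\eta$. Let $c(x)$ be the least index with $x\in A_{c(x)}$. Fix an integer $M\ge N^2/\eta$.

**Step 1: choosing the scales.** Put $V_0=G$. For $l=1,\dots,M$, make the following choices in order.

1. By (B1), choose a Bohr set $U_l$ with $U_lU_l\subseteq V_{l-1}$.
2. Since $(\nu_*,\nu_*')\in\mathcal R_{U_l}$, choose a $U_l$-perturbation $(\nu_l,\nu_l')$ within $W_1$-distance $\eta$ of it in both coordinates. Let $\kappa_l$ be the corresponding joint law of the point and the transformation. It is carried by $\mathcal X\times F_l$ for a finite set $F_l\subseteq U_l$.
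3. By (9) and (B2), choose a Bohr set $V_l\subseteq U_l$ such that

$$
\nu_l\big(A_c^{\nu_l}\setminus t^{-1}A_c^{\nu_l}\big)\le\frac{\eta}{2Nq|F_l|}
\qquad\text{for all }t\in V_l,\ c\le q. \tag{10}
$$

Bohr sets contain the identity, so $V_l\subseteq U_l\subseteq V_{l-1}$.

**Step 2: coupling distinct components.** Fix $l_1<\dots<l_N$. Draw independent pairs $(Y_i,S_i)\sim\kappa_{l_i}$, and define

$$
X_i=(S_{i-1}\cdots S_1)^{-1}Y_i,\qquad X_i'=S_iY_i,
$$

$$
T_i=S_N\cdots S_{i+1},\qquad \Gamma=S_N\cdots S_1.
$$

Empty products are the identity. The $X_i'$ are independent with laws $\nu'_{l_i}$. Given the first $i-1$ pairs, $X_i$ is a fixed translate of $Y_i$, so its conditional law is $\nu_{l_i}$. Those pairs determine $X_1,\dots,X_{i-1}$. Hence $\mathbf X=(X_1,\dots,X_N)$ has law $\bigotimes_i\nu_{l_i}$. By construction,

$$
\Gamma X_i=T_iX_i'.
$$

We claim that $T_i\in V_{l_i}$. This is clear for $i=N$. If it holds for some $i>1$, then

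$$
T_{i-1}=T_iS_i\in U_{l_i}U_{l_i}\subseteq V_{l_i-1}\subseteq V_{l_{i-1}},
$$

which proves the claim by backward induction.

Put $c_i=c(X_i')$. If $\Gamma X_i\notin A_{c_i}^{\nu_{l_i}}$, then there are $s\in F_{l_i}$ and $c\le q$ such that

$$
sY_i\in A_c^{\nu_{l_i}}\setminus T_i^{-1}A_c^{\nu_{l_i}}.
$$

For each fixed $s$, the point $sY_i$ has law $\nu_{l_i}$ and is independent of $T_i$. Applying (10) and a union bound over $s$, $c$ and $i$ gives

$$
\mathbb P\Big(\Gamma\mathbf X\in\prod_iA_{c_i}^{\nu_{l_i}}\Big)\ge1-\eta/2. \tag{11}
$$

**Step 3: passing from hulls to targets.** Apply Lemma B.1 to each of the $q^N$ possible sequences of cover sets. Let $Z$ be the union of the exceptional sets, which is null for $\bigotimes_i\nu_{l_i}$. Every fixed translate of $\mathbf X$ has this law, and $\Gamma$ takes only finitely many values. Therefore

$$
\mathbb P(\Gamma\mathbf X\in Z)\le\sum_\gamma\mathbb P(\gamma\mathbf X\in Z)=0.
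$$

Almost surely on the event in (11), some $g'\in G$ thus satisfies $g'\Gamma X_i\in A_{c_i}$ for all $i$. Since also $X_i'\in A_{c_i}$, the element $g=g'\Gamma$ satisfies $d(gX_i,X_i')<\eta$ for all $i$.

**Step 4: making the samples identically distributed.** Set

$$
\nu=\frac1M\sum_{l=1}^M\nu_l,\qquad\nu'=\frac1M\sum_{l=1}^M\nu_l'.
$$

Then $\nu\in\mathcal I$, and convexity of $W_1$ gives the required distances to $\nu_*$ and $\nu_*'$.

Draw $N$ independent uniform labels from $\{1,\dots,M\}$. If they are distinct, sort them, apply Steps 2 and 3, and restore the original order. Otherwise, draw all points independently from the components named by their labels. Given the labels, each of the two samples has the corresponding product law. Their unconditional laws are therefore $\nu^{\otimes N}$ and $(\nu')^{\otimes N}$.

The labels fail to be distinct with probability at most $N^2/(2M)\le\eta/2$. Together with (11), this proves the theorem. □

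### B.3. Proof of Theorem 3.5

*Proof.* Since testability does not depend on $D$, take $D=W_1$. Write

$$
o_U(x)=\sup_{g\in U}d(x,gx),\qquad\beta(U)=\max_{\mathcal R_U}W_1.
$$

The coupling $(X,SX)$ gives $\beta(U)\le\sup_{\nu\in\mathcal I}\nu(o_U)$. Thus (8) implies $\epsilon^\star=0$.

Conversely, let $y_1,\dots,y_q$ be an $\eta$-net of $\mathcal X$, and put $f_j=d(\cdot,y_j)$. If $d(x,y_j)\le\eta$, then $d(x,gx)\le f_j(gx)-f_j(x)+2\eta$. Every function $f_j^U-f_j$ is nonnegative, so

$$
o_U\le2\eta+\sum_{j=1}^q(f_j^U-f_j).
$$

Each $f_j$ is $1$-Lipschitz. By (3), $\nu(o_U)\le2\eta+q\beta(U)$ for all $\nu\in\mathcal I$. If $\epsilon^\star=0$, take the infimum over $U$ and then let $\eta\to0$. □

### B.4. Proof of Corollary 3.6

*Proof of (a).* The only Bohr set is $G$. Condition (8) therefore says that $o_G=0$ almost everywhere under every invariant law. □

*Proof of (b).* Testability does not depend on the compatible metric, so take $d$ to be translation invariant. The Haar measure $\lambda$ of $\mathcal X$ belongs to $\mathcal I$.

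For an affine map $g$, the function $u(x)=d(x,gx)$ satisfies

$$
u(x-y+z)\le u(x)+u(y)+u(z).
$$

Fix $w$, draw $x,y$ independently from $\lambda$, and put $z=w-x+y$, which also has law $\lambda$. Averaging gives $u(w)\le3\lambda(u)$. Hence $\|o_U\|_\infty\le3\lambda(o_U)$.

If (8) holds, there are therefore Bohr sets whose elements are uniformly as close to the identity map as we wish. By (B3), the maps in $G$ are totally bounded in the uniform metric, and so are equicontinuous. By the Arzelà–Ascoli theorem, their closure is a compact group of homeomorphisms. Conversely, if the closure is compact, (B4) makes $\|o_U\|_\infty$ arbitrarily small. □

*Proof of (c).* Suppose first that $\pi$ exists. Every invariant law projects to the unique $K$-invariant probability measure $\lambda$ on $K/H$. For a closed identity neighborhood $V\subseteq K$, (B4) provides a Bohr set $U$ mapped into $V$. Then

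$$
\sup_{\nu\in\mathcal I}\nu(o_U)\le\int\operatorname{diam}\pi^{-1}(Vy)\,d\lambda(y).
$$

As $V$ shrinks to the identity, compactness shows that the integrand decreases to $\operatorname{diam}\pi^{-1}(y)$. This is zero almost everywhere, so dominated convergence gives (8).

Conversely, assume (8) and fix $\nu\in\mathcal I$. Choose $U_j=U(\rho_j,r_j)$ with $\nu(o_{U_j})\to0$. Then $\inf_jo_{U_j}=0$ holds $\nu$-almost everywhere. Let $\rho=(\rho_j)_j$, and let $K$ be the closure of its image in the product of the orthogonal groups.

Let $G$ act on $\mathcal X\times K$ by $g(x,a)=(gx,\rho(g)a)$, and choose a minimal nonempty closed invariant subset $\mathcal M$. It projects onto $\mathcal X$, since all orbits in $\mathcal X$ are dense. Right translations in the second coordinate commute with the action. Each $\mathcal Mb$ is therefore minimal, and is either equal to or disjoint from $\mathcal M$. Define the closed subgroup

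$$
H=\{b\in K:\ \mathcal Mb=\mathcal M\}.
$$

If $(x,a),(x,a')\in\mathcal M$, then $\mathcal Ma^{-1}a'$ meets $\mathcal M$, so $a^{-1}a'\in H$. We may thus define $\pi(x)=aH$ for any $(x,a)\in\mathcal M$. The map $\pi$ is equivariant. It is continuous because its graph is compact, and it is onto because $\rho(G)$ is dense in $K$.

Suppose $\pi(x)=\pi(x')=aH$. Both $(x,a)$ and $(x',a)$ lie in $\mathcal M$. By minimality, there are $g_n\in G$ with $g_nx\to x'$ and with $\rho(g_n)$ tending to the identity. For each $j$, the elements $g_n$ eventually lie in $U_j$. Hence

$$
d(x,x')\le\inf_jo_{U_j}(x).
$$

The fiber through $x$ is therefore a single point for $\nu$-almost every $x$. Since $\nu$ projects to the Haar measure on $K/H$, the proof is complete. □
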